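\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amsfonts,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vp}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Optimal perturbation bounds for stable phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A frame $(x_j)_{j\in J}$ does $C$-stable phase retrieval if the magnitudes of the frame coefficients determine each vector, up to a unimodular scalar, in a $C$-Lipschitz way. Alharbi, Freeman, Ghoreishi, Lois, and Sebastian showed that stable phase retrieval survives perturbations with $\sum\|x_j-y_j\|^2<2^{-4}C^{-4}B^{-1}$, where $B$ is the upper frame bound. We find the exact answer for every real or complex frame. If $C$ is the optimal stability constant, then the threshold is $C^{-2}$, and the worst stability constant among perturbations with $\sum\|x_j-y_j\|^2\leq\vp<C^{-2}$ equals $C(1-C\sqrt\vp)^{-1}$. We then show that once the redundancy exceeds $2$ in the real case or $4$ in the complex case by a fixed amount, perturbations of any size cost only a dimension-free factor, in all but an exponentially small proportion of directions. We also obtain the exact threshold for phase retrieval on subsets and up to weaker equivalence relations.
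\end{abstract}

\maketitle

\section{Introduction}

A frame encodes a vector by a possibly redundant list of linear measurements, from which the vector can be stably reconstructed. Many imaging devices record only the size of each measurement. Recovering the vector from such data is the phase retrieval problem, for which we refer to the survey \cite{GKR}.

Let $H\neq\{0\}$ be a separable real or complex Hilbert space. A family $X=(x_j)_{j\in J}\subseteq H$ is a {\em frame} with {\em frame bounds} $B\geq A>0$ if
\begin{equation}\label{E:frame}
A\|x\|^2\leq \sum_{j\in J}|\langle x,x_j\rangle|^2\leq B\|x\|^2\qquad\textrm{for all }x\in H.
\end{equation}
When only the second inequality is required, $B$ is called a {\em Bessel bound}. We write $\Theta_Xx=(\langle x,x_j\rangle)_{j\in J}$ for the analysis operator and put $d(x,y)=\min_{|\lambda|=1}\|x-\lambda y\|$. The family $X$ does {\em phase retrieval} if $|\Theta_Xx|=|\Theta_Xy|$ implies $d(x,y)=0$. It does {\em $C$-stable phase retrieval} if
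\begin{equation}\label{E:Cstable}
d(x,y)\leq C\big\||\Theta_Xx|-|\Theta_Xy|\big\|_{\ell_2(J)}\qquad\textrm{for all }x,y\in H.
\end{equation}
The optimal constant in \eqref{E:Cstable} is $1/\alpha(X)$, where
$$
\alpha(X)=\inf_{d(x,y)>0}\frac{\big\||\Theta_Xx|-|\Theta_Xy|\big\|_{\ell_2(J)}}{d(x,y)}.
$$
Taking $y=0$ shows that $C^{-2}\leq A\leq B$ when $A$ is the optimal lower frame bound.

Calibration errors and rounding mean that the vectors used for measuring are never quite the ones that were designed. One therefore needs to know how far a frame can be moved before it loses its properties. For the frame inequality the classical answer is due to Christensen.

\begin{thm}[\cite{C}]\label{T:C}
Let $(x_j)_{j\in J}$ be a frame of $H$ with bounds $B\geq A>0$. If $\sum_{j\in J}\|x_j-y_j\|^2\leq\vp<A$, then $(y_j)_{j\in J}$ is a frame of $H$ with bounds $(\sqrt A-\sqrt\vp)^2$ and $(\sqrt B+\sqrt\vp)^2$.
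\end{thm}

Balan \cite{B} proved that the finite frames which do phase retrieval form an open set, and he estimated the admissible radius. Freeman, Oikhberg, Pineau, and Taylor \cite[Section 4]{FOPT} proved that stable phase retrieval is an open condition for subspaces of a Banach lattice. The following dimension-free counterpart of Theorem \ref{T:C} is due to Alharbi, Freeman, Ghoreishi, Lois, and Sebastian.

\begin{thm}[{\cite[Theorem 1.2]{AFGLS}}]\label{T:old}
Let $(x_j)_{j\in J}$ be a frame of a finite dimensional Hilbert space which has upper frame bound $B$ and does $C$-stable phase retrieval. If $\sum_{j\in J}\|x_j-y_j\|^2<\vp<2^{-4}C^{-4}B^{-1}$, then $(y_j)_{j\in J}$ is a frame which does $C(1-4C^2\sqrt{\vp B})^{-\frac12}$-stable phase retrieval.
\end{thm}

Our first theorem replaces the threshold and the stability constant by their exact values. These values are attained at every frame, and neither of them involves $B$.

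\begin{thm}\label{T:main}
Let $X=(x_j)_{j\in J}$ be a frame of a finite dimensional Hilbert space $H$ which has optimal frame bounds $B\geq A>0$ and does $C$-stable phase retrieval. If $\sum_{j\in J}\|x_j-y_j\|^2\leq\vp<C^{-2}$, then $Y=(y_j)_{j\in J}$ is a frame with the bounds in Theorem \ref{T:C}, and it does $C(1-C\sqrt\vp)^{-1}$-stable phase retrieval. Moreover, for every $\vp\geq0$,
\begin{equation}\label{E:exact}
\min\Big\{\alpha(Y):\sum_{j\in J}\|x_j-y_j\|^2\leq\vp\Big\}=\max\big(\alpha(X)-\sqrt\vp,\,0\big).
\end{equation}
If $\dim H\geq2$, then the minimum is attained at a frame.
\end{thm}

The range of $\vp$ is larger than in Theorem \ref{T:old} by the factor $16C^2B\geq16$. The stability constant is strictly smaller, because $(1-C\sqrt\vp)^2>1-4C^2\sqrt{\vp B}$. We also show that it is enough for $(x_j-y_j)_{j\in J}$ to have Bessel bound $\vp/2$, and that this factor $2$ is optimal. A Bessel bound can be smaller than $\sum\|x_j-y_j\|^2$ by a factor of $\dim H$.

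By \eqref{E:exact}, no larger value of $\vp$ can be allowed for all perturbations. Our second theorem shows that the harmful directions are very rare. In almost all directions, no restriction on the size of the perturbation is needed.

\begin{thm}\label{T:random}
Let $H$ be $\R^n$ or $\C^n$, and let $N$ be its dimension over $\R$. Suppose that $0<\kappa<1$ and
\begin{equation}\label{E:red}
(1-\kappa)m\geq 2N+1.
\end{equation}
Let $X=(x_j)_{j=1}^m\subseteq H$ be arbitrary, and let $G=(g_j)_{j=1}^m$ be independent standard Gaussian vectors in $H\cong\R^N$. With probability at least $1-3e^{-m}$,
\begin{equation}\label{E:random}
e^{-26/\kappa}\big(\alpha(X)+|t|\sqrt m\big)\leq\alpha(X+tG)\leq\alpha(X)+7|t|\sqrt m\qquad\textrm{for all }t\in\R.
\end{equation}
On this event, if $X$ does $C$-stable phase retrieval, then $(x_j+tg_j)_{j=1}^m$ does $e^{26/\kappa}C$-stable phase retrieval for every $t\in\R$.

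If $H=\R^n$, $X$ has upper frame bound $B$ and does $C$-stable phase retrieval, and $m\geq12C^2B$, then \eqref{E:red} holds automatically with $\kappa=(4C^2B)^{-1}$.
\end{thm}

The factor $2$ in \eqref{E:red} cannot be lowered, since phase retrieval requires $2n-1$ vectors in $\R^n$ \cite{BCE} and $4n-O(\log n)$ vectors in $\C^n$ \cite{HMW}. An exponent of order $1/\kappa$ in \eqref{E:random} is also necessary. Indeed, for $H=\R^n$ and $m=2n-1+r$ with $r$ fixed, one has $\alpha(G)=4^{-(1+o(1))n/(r+1)}$ in probability \cite{WHY}. For $X=0$, dimension-free stability was proved in \cite{BCMN} for real Gaussian frames of any fixed redundancy above $2$; see also \cite{EM}. Theorem \ref{T:random} allows an arbitrary center $X$ and all scales $t$ at once, and the constants in \eqref{E:random} do not depend on the frame bounds of $X$. It is a smoothed analysis in the sense of \cite{SST}.

Formula \eqref{E:exact} says that the reciprocal of the stability constant is the distance to the nearest ill-posed problem. The model for such identities is the Eckart--Young theorem; see \cite{D}. For finite real frames, the distance could also be extracted from a formula of Balan and Wang \cite{BW}, recalled in \eqref{E:BW}, but that formula is special to real scalars. Like the proof of Theorem \ref{T:old}, our proof starts from the reduction to orthogonal pairs in \cite{AAFG}. Following such a reduction with the triangle inequality is the approach of \cite{FOPT}. We lose nothing in this step because, for a normalized orthogonal pair, the $j$th measurement difference turns out to equal the distance that $x_j$ must move in order to confuse the pair. We carry this out in Section \ref{S:P}, in a form which also covers continuous frames, $L_p$-norms, and phase retrieval by projections. Theorem \ref{T:random} is proved in Section \ref{S:R}.

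It is asked in \cite{AFGLS} how perturbations affect phase retrieval on a subset of $H$, or up to a weaker equivalence relation. Theorem \ref{T:general} gives the exact threshold for each such problem, and in Section \ref{S:W} we draw two consequences. Stable phase retrieval on $(2k-1)$-sparse vectors guarantees that small perturbations do stable phase retrieval on $k$-sparse vectors, and $2k-1$ cannot be reduced. For norm retrieval, weak phase retrieval, and recovery up to separate phases on orthogonal components, the threshold is the same as for phase retrieval itself. In Section \ref{S:C} we compare the threshold with the stability constant used in \cite{B}.

We leave open whether \eqref{E:red} is automatic for large complex frames, with $\kappa$ depending only on $C^2B$. We have not tried to optimize the numerical constants in Theorem \ref{T:random}.

\section{Perturbations of frames}\label{S:P}

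Fix a measure space $(J,\mu)$, an exponent $1\leq p\leq\infty$, and a separable Hilbert space $H'\neq\{0\}$ over the same field as $H$. A {\em system} is a family $T=(T_j)_{j\in J}$ of bounded operators from $H$ to $H'$ such that $j\mapsto T_jx$ belongs to $L_p(\mu;H')$ for every $x\in H$. We write $|Tx|=(\|T_jx\|)_{j\in J}$ and define
$$
\alpha_p(T)=\inf_{d(x,y)>0}\frac{\big\||Tx|-|Ty|\big\|_p}{d(x,y)},\qquad
\Delta_p(S,T)=\big\|(\|S_j-T_j\|_{HS})_{j\in J}\big\|_p\in[0,\infty],
$$
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. We identify a family of vectors $X$ with the scalar valued system $T_jx=\langle x,x_j\rangle$ over counting measure. Then $\alpha_2(X)=\alpha(X)$ and $\Delta_2(X,Y)^2=\sum\|x_j-y_j\|^2$. Let
$$
\cO=\{(x,y)\in H\times H:\langle x,y\rangle=0,\ \|x\|^2+\|y\|^2=1\},
$$
so that $d(x,y)=1$ on $\cO$. Finally, put $q(x,y)=\big((\|x\|^2+\|y\|^2)^2-4|\langle x,y\rangle|^2\big)^{1/2}$.

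The first lemma is the reduction to orthogonal pairs. It is due to \cite{AAFG} for frames and was extended to semidefinite operator measurements in \cite{NPSY}. We include a proof because we also need the identity \eqref{E:o2}.

\begin{lem}\label{L:ortho}
To each $x,y\in H$ with $d(x,y)>0$ one can assign a pair $(x_o,y_o)\in\cO$ of vectors in $\operatorname{span}\{x,y\}$ so that every linear map $R:H\to H'$ satisfies
\begin{align}
\big|\|Rx\|-\|Ry\|\big|&\geq d(x,y)\,\big|\|Rx_o\|-\|Ry_o\|\big|,\label{E:o1}\\
\|Rx\|^2-\|Ry\|^2&=q(x,y)\big(\|Rx_o\|^2-\|Ry_o\|^2\big).\label{E:o2}
\end{align}
If $\langle x,y\rangle=0$, then $(x_o,y_o)=(x,y)/d(x,y)$.
\end{lem}

\begin{proof}
Choose $|\lambda|=1$ with $\langle x,\lambda y\rangle\geq0$, taking $\lambda=1$ if $\langle x,y\rangle=0$. Let $u=x+\lambda y$ and $v=x-\lambda y$. Then $\|u\|\geq\|v\|=d(x,y)$ and $\|u\|\|v\|=q(x,y)$. As $\langle u,v\rangle=\|x\|^2-\|y\|^2$ is real, the vectors
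$$
x_o=\frac12\Big(\frac u{\|u\|}+\frac v{\|v\|}\Big),\qquad y_o=\frac12\Big(\frac u{\|u\|}-\frac v{\|v\|}\Big)
$$
form a pair in $\cO$. If $\langle x,y\rangle=0$ then $\|u\|=\|v\|$, which gives the last claim.

Let $a=Ru/(2\|u\|)$, $b=Rv/(2\|v\|)$, and $\tau=\|v\|/\|u\|\leq1$. We have
$$
Rx_o=a+b,\quad Ry_o=a-b,\quad Rx=\|u\|(a+\tau b),\quad \lambda Ry=\|u\|(a-\tau b).
$$
Both sides of \eqref{E:o2} therefore equal $4\|u\|\|v\|\operatorname{Re}\langle a,b\rangle$. The function $s\mapsto\|a+sb\|+\|a-sb\|$ is even and convex, so it is nondecreasing for $s\geq0$. Hence
$$
\|Rx\|+\|Ry\|\leq\|u\|\big(\|Rx_o\|+\|Ry_o\|\big).
$$
Factoring both sides of \eqref{E:o2} now gives \eqref{E:o1}. (If $Rx_o=Ry_o=0$ there is nothing to prove.)
\end{proof}

In particular, every system satisfies
\begin{equation}\label{E:alphaO}
\alpha_p(T)=\inf_{(x,y)\in\cO}\big\||Tx|-|Ty|\big\|_p,
\end{equation}
and by compactness the infimum is attained when $H$ is finite dimensional. The next lemma identifies each measurement difference of a pair in $\cO$ as a distance.

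\begin{lem}\label{L:dist}
Let $(x,y)\in\cO$, and put $\phi(R)=\|Rx\|-\|Ry\|$ for bounded $R:H\to H'$.
\begin{enumerate}
\item For all $R$ and $R'$ we have $|\phi(R)-\phi(R')|\leq\|R-R'\|_{HS}$.
\item For each $R$ there is an operator $E$ such that $\|E\|_{HS}=|\phi(R)|$ and $\phi(R+\theta E)=(1-\theta)\phi(R)$ for all $0\leq\theta\leq1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F=R-R'$, and let $\hat x,\hat y$ be the normalizations of $x,y$, with $\hat0=0$. By Cauchy--Schwarz and orthogonality,
$$
|\phi(R)-\phi(R')|\leq\|x\|\|F\hat x\|+\|y\|\|F\hat y\|\leq\big(\|F\hat x\|^2+\|F\hat y\|^2\big)^{1/2}\leq\|F\|_{HS}.
$$

For (2), write $Rx=\|Rx\|\xi$ and $Ry=\|Ry\|\zeta$ with unit vectors $\xi,\zeta$. When $Rx$ or $Ry$ vanishes, use one fixed unit vector of $H'$. Define
\begin{equation}\label{E:E}
Eh=-\phi(R)\big(\langle h,x\rangle\xi-\langle h,y\rangle\zeta\big)\qquad\textrm{for }h\in H.
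\end{equation}
As $(x,y)\in\cO$, we have $\|E\|_{HS}=|\phi(R)|$ and
$$
(R+\theta E)x=\big(\|Rx\|-\theta\|x\|^2\phi(R)\big)\xi,\qquad (R+\theta E)y=\big(\|Ry\|+\theta\|y\|^2\phi(R)\big)\zeta.
$$
Both coefficients are convex combinations of $\|Rx\|$ and $\|Ry\|$, so they are nonnegative. Their difference is $(1-\theta)\phi(R)$.
\end{proof}

A retrieval problem is specified by the pairs of vectors which have to be told apart. For a nonempty set $\cP\subseteq\{(x,y):d(x,y)>0\}$ and a system $T$, define
$$
r_p(T,\cP)=\inf_{(x,y)\in\cP}\big\||Tx_o|-|Ty_o|\big\|_p.
$$
We now state and prove the general form of Theorem \ref{T:main}. Its first two parts say that $r_p(T,\cP)$ is the distance from $T$ to the systems which confuse some pair in $\cP$.

\begin{thm}\label{T:general}
Let $T$ be a system, and let $\cP$ be as above.
\begin{enumerate}
\item For every system $S$ and every $(x,y)\in\cP$,
$$\big\||Sx|-|Sy|\big\|_p\geq\big(r_p(T,\cP)-\Delta_p(S,T)\big)\,d(x,y).$$
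\item If $\delta>r_p(T,\cP)$, then there are a system $S$ and a pair $(x,y)\in\cP$ with $\Delta_p(S,T)<\delta$ and $|Sx|=|Sy|$.
\item For every $\delta\geq0$,
$$\inf\{\alpha_p(S):\Delta_p(S,T)\leq\delta\}=\max\big(\alpha_p(T)-\delta,\,0\big).$$
If $\dim H<\infty$, the infimum is attained at a system with $\Delta_p(S,T)=\min(\delta,\alpha_p(T))$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(x,y)\in\cP$. By \eqref{E:o1} and Lemma \ref{L:dist}(1), for each $j\in J$,
$$
\big|\|T_jx_o\|-\|T_jy_o\|\big|\leq\frac{\big|\|S_jx\|-\|S_jy\|\big|}{d(x,y)}+\|S_j-T_j\|_{HS}.
$$
Taking $L_p$-norms proves (1).

Next let $(x',y')\in\cO$, and put $\rho=\||Tx'|-|Ty'|\|_p$. Apply Lemma \ref{L:dist}(2) to this pair and to each $T_j$, obtaining operators $E_j$. By \eqref{E:E}, $j\mapsto E_jh$ is measurable and lies in $L_p(\mu;H')$ for each $h\in H$. Thus $S^\theta=(T_j+\theta E_j)_{j\in J}$ is a system, and for $0\leq\theta\leq1$,
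\begin{equation}\label{E:path}
\Delta_p(S^\theta,T)=\theta\rho,\qquad |S^\theta x'|-|S^\theta y'|=(1-\theta)\big(|Tx'|-|Ty'|\big).
\end{equation}
For (2), choose $(x,y)\in\cP$ so that $(x',y')=(x_o,y_o)$ has $\rho<\delta$. Then $|S^1x_o|=|S^1y_o|$, and \eqref{E:o2} gives $|S^1x|=|S^1y|$.

If $\cP$ consists of all pairs with $d(x,y)>0$, then $r_p(T,\cP)=\alpha_p(T)$ by \eqref{E:alphaO}. So (1) gives the inequality $\geq$ in (3). Conversely, for any $(x',y')\in\cO$, choose $\theta\in[0,1]$ with $\theta\rho=\min(\delta,\rho)$. By \eqref{E:path} we have $\Delta_p(S^\theta,T)\leq\delta$ and $\alpha_p(S^\theta)\leq\max(\rho-\delta,0)$. By \eqref{E:alphaO} we may take $\rho$ arbitrarily close to $\alpha_p(T)$, and equal to it if $\dim H<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Every scalar valued system comes from a family of vectors. Hence \eqref{E:exact} is Theorem \ref{T:general}(3) with $p=2$ and $\delta=\sqrt\vp$. If $\vp<C^{-2}$, then $\vp<A$ and Theorem \ref{T:C} applies. Also $\alpha(Y)\geq C^{-1}-\sqrt\vp$, which is the stated stability bound.

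The minimizer may be chosen with $\sum\|x_j-y_j\|^2\leq\alpha(X)^2$. By Theorem \ref{T:C}, it remains to show that $\alpha(X)^2<A$ when $\dim H\geq2$. Choose orthonormal vectors $u,v$ with $\|\Theta_Xu\|^2=A$. We have $\langle|\Theta_Xu|,|\Theta_Xv|\rangle>0$, since otherwise $|\Theta_X(u+v)|=|\Theta_X(u-v)|$. Thus, for small $s>0$,
\[
\alpha(X)^2\leq\big\|\cos(s)|\Theta_Xu|-\sin(s)|\Theta_Xv|\big\|^2<A.\qedhere
\]
\end{proof}

We next measure the perturbation by its Bessel bound.

\begin{cor}\label{C:Bessel}
Let $S$ and $T$ be systems such that $\||(S-T)x|\|_p\leq\delta\|x\|$ for all $x\in H$. Then $|\alpha_p(S)-\alpha_p(T)|\leq\sqrt2\,\delta$. In particular, if a frame $(x_j)_{j\in J}$ does $C$-stable phase retrieval and $(x_j-y_j)_{j\in J}$ has Bessel bound $\vp/2$ with $\vp<C^{-2}$, then $(y_j)_{j\in J}$ does $C(1-C\sqrt\vp)^{-1}$-stable phase retrieval.
\end{cor}

\begin{proof}
For $(x,y)\in\cO$, the functions $|Sx|-|Sy|$ and $|Tx|-|Ty|$ differ in $L_p$ by at most $\delta(\|x\|+\|y\|)\leq\sqrt2\,\delta$. Now apply \eqref{E:alphaO}.
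\end{proof}

For instance, suppose that projections $(P_j)$ do $C$-stable phase retrieval, meaning that $\alpha_2((P_j))\geq C^{-1}$. If $2\sum\|P_j-Q_j\|^2\leq\vp<C^{-2}$ in the operator norm, then $(Q_j)$ does $C(1-C\sqrt\vp)^{-1}$-stable phase retrieval, whatever the ranks are.

To see that $\sqrt2$ is optimal we use the formula of Balan and Wang \cite{BW}. For $X=(x_j)_{j=1}^m\subseteq\R^n$ and $I\subseteq\{1,\dots,m\}$, let $A[I]=\min_{\|u\|=1}\sum_{j\in I}\langle u,x_j\rangle^2$. Then
\begin{equation}\label{E:BW}
\alpha(X)^2=\min_I\big(A[I]+A[I^c]\big).
\end{equation}
This also follows from \eqref{E:alphaO}. The real pairs in $\cO$ are the pairs $(\frac{u+v}2,\frac{u-v}2)$ with $\|u\|=\|v\|=1$, and their $j$th measurement difference has modulus $\min(|\langle u,x_j\rangle|,|\langle v,x_j\rangle|)$.

\begin{ex}
Let $c=\cos(\pi/8)$ and $s=\sin(\pi/8)$. For $0\leq t\leq s$, consider the frame $X_t=\big((c,t),(c,-t),(t,c),(-t,c)\big)$ of $\R^2$. Then
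$$\alpha(X_s)-\alpha(X_t)=\sqrt2\,\|\Theta_{X_s}-\Theta_{X_t}\|,$$
and $X_0$ fails phase retrieval.
\end{ex}

\begin{proof}
The frame $X_s$ consists of unit vectors on four equally spaced lines. For this frame, $A[I]+A[I^c]$ takes the values $2$, $1$, and $2-\sqrt2=4s^2$. Hence $\alpha(X_s)=2s$. Taking $I=\{1,2\}$ in \eqref{E:BW} gives $\alpha(X_t)\leq2t$. As $\|\Theta_{X_s}-\Theta_{X_t}\|=\sqrt2(s-t)$, equality holds in Corollary \ref{C:Bessel}. Finally, $X_0$ confuses $(1,1)$ with $(1,-1)$.
\end{proof}

\section{Random perturbations of frames}\label{S:R}

Corollary \ref{C:Bessel} controls $\alpha(X+tG)$ while $|t|\sqrt m$ is small compared with $\alpha(X)$. For larger $t$ we show that the noise creates stability on its own. Since $X$ can be arbitrarily large compared with $tG$, we do not approximate $\cO$ by a net. We count sign patterns instead, using the following form of Warren's theorem.

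\begin{thm}[{\cite[Theorem 6.2.1]{M}}]\label{T:Warren}
Let $f_1,\dots,f_M$ be real polynomials of degree at most $\ell$ in $D$ variables, where $M\geq D\geq2$. As $\omega$ ranges over $\R^D$, the vector $(\operatorname{sign}f_i(\omega))_{i=1}^M\in\{-1,0,1\}^M$ takes at most $(50\ell M/D)^D$ values.
\end{thm}

We also need a small ball estimate which is uniform in the center.

\begin{lem}\label{L:ball}
Let $g$ be a standard Gaussian vector in $H\cong\R^N$. For all $(x,y)\in\cO$, $w\in H$, and $\eta>0$,
$$\PP\Big(\big||\langle x,w+g\rangle|-|\langle y,w+g\rangle|\big|\leq\eta\Big)\leq5\eta.$$
\end{lem}

\begin{proof}
We may assume that $\|x\|^2\geq1/2$. Since $x\perp y$, the variable $Z=\langle x,w+g\rangle$ is independent of $\langle y,w+g\rangle$. It therefore suffices to show that $|Z|$ has a density bounded by $5/2$.

In the real case $Z$ has a density bounded by $\pi^{-1/2}$, so that of $|Z|$ is bounded by $2\pi^{-1/2}$. In the complex case the real and imaginary parts of $Z$ are independent, with densities $\varphi_1,\varphi_2\leq\pi^{-1/2}$. The density of $|Z|$ at $r$ is the integral of $\varphi_1(z_1)\varphi_2(z_2)$ over the circle $|z|=r$ with respect to arc length. Arc length is at most $|dz_1|+|dz_2|$, and the circle is a union of two graphs over either axis. So the integral is at most $4\pi^{-1/2}<5/2$.
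\end{proof}

The next proof uses the symmetrization method of Vapnik and Chervonenkis \cite{VC}, with a second sample much longer than the first, as in \cite{KPW}. The long second sample is what allows $m$ to be close to $2N$.

\begin{prop}\label{P:noise}
Assume \eqref{E:red}, let $X$ and $G$ be as in Theorem \ref{T:random}, and let $L=\lceil e^{20/\kappa}\rceil$. With probability at least $1-2e^{-m}$,
$$\alpha(X+tG)\geq\frac{\sqrt{\kappa/2}}{5L}\,|t|\sqrt m\qquad\textrm{for all }t\in\R.$$
\end{prop}

\begin{proof}
Let $D=2N+1$, so that $m-D\geq\kappa m$, and let $k=\lceil(m+D)/2\rceil$. Put $\Omega=\cO\times(\R\setminus\{0\})\subseteq\R^D$. For $\omega=(x,y,t)\in\Omega$, call a vector $g\in H$ {\em $(\omega,j)$-bad} if
$$
\big||\langle x,x_j+tg\rangle|-|\langle y,x_j+tg\rangle|\big|\leq\frac{|t|}{5L}.
$$
By Lemma \ref{L:ball} with $w=x_j/t$, a standard Gaussian vector is $(\omega,j)$-bad with probability at most $1/L$.

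Let $\mathcal E$ be the event that, for some $\omega\in\Omega$, there are at least $k$ indices $j$ for which $g_j$ is $(\omega,j)$-bad. Outside $\mathcal E$, every $\omega$ has at least $m-k+1\geq\kappa m/2$ indices which are not bad, and the desired inequality follows from \eqref{E:alphaO}. It remains to prove that $\PP(\mathcal E)\leq2e^{-m}$. All the events in this proof are semialgebraic, and hence measurable.

Extend $g_{j,1}=g_j$ to an array $(g_{j,l})_{j\leq m,\,l\leq L}$ of independent standard Gaussian vectors, and let
$$W(\omega)=\{(j,l):g_{j,l}\textrm{ is $(\omega,j)$-bad}\}.$$
For $s\in\{1,\dots,L\}^m$, put $\Gamma_s=\{(j,s_j):1\leq j\leq m\}$. Let $\mathcal F_s$ be the event that some $\omega\in\Omega$ satisfies both $|W(\omega)|\leq3m$ and $|W(\omega)\cap\Gamma_s|\geq k$. Permuting the entries within each row shows that $\PP(\mathcal F_s)$ does not depend on $s$.

Fix a first column for which $\mathcal E$ holds, and fix a witness $\omega$. The expected number of elements of $W(\omega)$ outside the first column is at most $m$. By Markov's inequality, there are at most $2m$ of them with probability at least $1/2$, and in that case $\mathcal F_{(1,\dots,1)}$ holds. By Fubini's theorem,
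\begin{equation}\label{E:sym}
\PP(\mathcal E)\leq2\,\PP(\mathcal F_{(1,\dots,1)})=2\,\mathbb E\Big[L^{-m}\sum_s\mathbf 1_{\mathcal F_s}\Big].
\end{equation}

Now fix the whole array. For each $(j,l)$, consider the following polynomials in $\omega$:
$$
P=|\langle x,x_j+tg_{j,l}\rangle|^2,\qquad Q=|\langle y,x_j+tg_{j,l}\rangle|^2,\qquad V=P+Q-\frac{t^2}{25L^2}.
$$
We have $(j,l)\in W(\omega)$ if and only if $V\leq2\sqrt{PQ}$, that is, if and only if $V\leq0$ or $V^2-4PQ\leq0$. Thus $W(\omega)$ is determined by the signs of $2mL$ polynomials of degree at most $8$. By Theorem \ref{T:Warren} and the inequality $(m/D)^D\leq e^{m-D}$, the number of different sets $W(\omega)$ is at most
$$(800mL/D)^D\leq800^mL^D.$$
A set $W$ with $|W|\leq3m$ has at most $8^m$ subsets of size $k$. Each of them is contained in $\Gamma_s$ for a proportion at most $L^{-k}$ of all $s$. Hence the average in \eqref{E:sym} is at most $6400^mL^{D-k}$ for every array. As $k-D\geq\kappa m/2$ and $6400<e^9$, we conclude that
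\[
\PP(\mathcal E)\leq2e^{9m}e^{-10m}=2e^{-m}.\qedhere
\]
\end{proof}

For real frames, stability itself forces the redundancy that we need.

\begin{prop}\label{P:red}
Let $m\geq2$, and let $(x_j)_{j=1}^m$ be a frame of $\R^n$ which has upper frame bound $B$ and does $C$-stable phase retrieval. Then $m-2n+2\geq m/(2C^2B)$.
\end{prop}

\begin{proof}
By \eqref{E:BW}, $C^{-2}\leq A[I]+A[I^c]$ for all $I$. In particular $m\geq2n-1$. Let $n-1\leq s\leq m-1$, and let $I'$ be a set of $s+1$ indices. We claim that
\begin{equation}\label{E:lev}
\sum_{j\in I'}A[I'\setminus\{j\}]\leq B(s+1-n).
\end{equation}
Let $M=\sum_{j\in I'}x_jx_j^T$. If $M$ is singular, then the left side vanishes. Otherwise put $z_j=M^{-1/2}x_j$, so that $\sum_{j\in I'}\|z_j\|^2=n$. Given $j\in I'$, let $e$ be a unit vector with $z_j=\|z_j\|e$, and let $w=M^{-1/2}e$. Then $\|w\|^2\geq B^{-1}$ and $\sum_{i\in I'\setminus\{j\}}\langle w,x_i\rangle^2=1-\|z_j\|^2$. Thus $A[I'\setminus\{j\}]\leq B(1-\|z_j\|^2)$, and summing gives \eqref{E:lev}.

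Averaging \eqref{E:lev} over $I'$ shows that the mean of $A[I]$ over all sets of size $s$ is at most $B(s+1-n)/(s+1)$. We use this for $s=\lfloor m/2\rfloor$ and for $s=\lceil m/2\rceil$. In both cases $s+1\geq m/2$, so $C^{-2}\leq2B(m+2-2n)/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:random}]
A real $m\times n$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt n$. Also, a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. For both facts see \cite{DS}. In the complex case $n\leq m/4$, and we treat the real and imaginary parts of $\Theta_G$ separately. In either case $\mathbb E\|\Theta_G\|\leq3\sqrt m$, and so $\|\Theta_G\|\leq(3+\sqrt2)\sqrt m$ with probability at least $1-e^{-m}$. On this event, Corollary \ref{C:Bessel} gives
$$
|\alpha(X+tG)-\alpha(X)|\leq7|t|\sqrt m\qquad\textrm{for all }t\in\R.
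$$
This contains the upper bound in \eqref{E:random}. If the event in Proposition \ref{P:noise} holds as well, then
$$
\alpha(X)+|t|\sqrt m\leq\alpha(X+tG)+8|t|\sqrt m\leq\big(1+40L\sqrt{2/\kappa}\big)\,\alpha(X+tG).
$$
Since $L\leq2e^{20/\kappa}$, we have $1+40L\sqrt{2/\kappa}\leq128\kappa^{-1/2}e^{20/\kappa}\leq e^{26/\kappa}$. This proves \eqref{E:random}.

For the last statement, let $\kappa=(4C^2B)^{-1}$, so that $\kappa m\geq3$. Proposition \ref{P:red} gives $m-(2n+1)\geq2\kappa m-3\geq\kappa m$, which is \eqref{E:red}.
\end{proof}

\section{Subsets and weaker equivalence relations}\label{S:W}

From now on $H$ is $\R^n$ or $\C^n$. Phase retrieval and $C$-stable phase retrieval {\em on} a set $K\subseteq H$ are defined by restricting $x$ and $y$ to $K$. Let $\cP_K=\{(x,y)\in K\times K:d(x,y)>0\}$, which we assume to be nonempty. By Theorem \ref{T:general}, phase retrieval on $K$ survives every perturbation with $\sum\|x_j-y_j\|^2<\vp$ if and only if $\sqrt\vp\leq r_2(X,\cP_K)$. In that case all of these perturbations even do stable phase retrieval on $K$.

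The vectors $x_o$ and $y_o$ need not belong to $K$. For this reason stability on $K$ alone may give no protection against perturbations. We work this out for the set $\Sigma_k$ of vectors with at most $k$ nonzero coordinates.

\begin{thm}\label{T:sparse}
Let $k\geq2$ and $n\geq2k-1$.
\begin{enumerate}
\item If a frame $X$ does $C$-stable phase retrieval on $\Sigma_{2k-1}$ and $\sum\|x_j-y_j\|^2\leq\vp<C^{-2}$, then $Y$ does $C(1-C\sqrt\vp)^{-1}$-stable phase retrieval on $\Sigma_k$.
\item There is a finite frame which does stable phase retrieval on $\Sigma_{2k-2}$ and is a limit of frames that fail phase retrieval on $\Sigma_k$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(x,y)\in\cP_{\Sigma_k}$. If the supports of $x$ and $y$ are disjoint, then $(x_o,y_o)$ is a multiple of $(x,y)$. Otherwise $\operatorname{span}\{x,y\}\subseteq\Sigma_{2k-1}$. In both cases $x_o,y_o\in\Sigma_{2k-1}$ and $d(x_o,y_o)=1$. Hence $r_2(X,\cP_{\Sigma_k})\geq C^{-1}$, and (1) follows from Theorem \ref{T:general}(1).

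For (2), let
$$z=e_1,\quad f=e_2+\dots+e_k,\quad f'=e_{k+1}+\dots+e_{2k-1},\quad v=\frac{f-f'}{\sqrt{2k-2}}.$$
Every finite dimensional Hilbert space has a finite frame which does phase retrieval \cite{BCE}, and such a frame is stable because the infimum in \eqref{E:alphaO} is attained. After scaling, we may thus let $X$ be the union of a finite frame doing $1$-stable phase retrieval for $z^\perp$ and one doing $1$-stable phase retrieval for $v^\perp$. This is a frame of $H$.

Let $x,y\in\Sigma_{2k-2}$ and $\eta=\||\Theta_Xx|-|\Theta_Xy|\|$. There are unimodular scalars $\lambda,\lambda'$ such that the orthogonal projections onto the two hyperplanes satisfy
$$\|P_{z^\perp}(x-\lambda y)\|\leq\eta,\qquad\|P_{v^\perp}(x-\lambda'y)\|\leq\eta.$$
Write $y=az+bv+h$ with $h\perp z,v$. Projecting onto $\{z,v\}^\perp$ gives $|\lambda-\lambda'|\|h\|\leq2\eta$. Since $z\perp v$, we also have $|\langle x-\lambda'y,z\rangle|\leq\eta$ and $|\langle x-\lambda y,v\rangle|\leq\eta$. Therefore
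$$
\|x-\lambda y\|\leq2\eta+|\lambda-\lambda'||a|,\qquad\|x-\lambda'y\|\leq2\eta+|\lambda-\lambda'||b|.
$$
One of the first $2k-1$ coordinates of $y$ vanishes, so either $a=0$ or $|b|\leq\sqrt{2k-2}\,\|h\|$. In both cases $d(x,y)\leq(2+2\sqrt{2k-2})\eta$. Thus $X$ does stable phase retrieval on $\Sigma_{2k-2}$.

For $t>0$, define an invertible operator by $U_tx=x-t\langle x,z\rangle(f+f')$. The frames $Y_t=(U_t^*x_j)$ converge to $X$ as $t\to0$, and $\Theta_{Y_t}=\Theta_XU_t$. The vectors $z+2tf$ and $z+2tf'$ belong to $\Sigma_k$ and are not proportional. Their images under $U_t$ are $z+t(f-f')$ and $z-t(f-f')$. These images have equal projections onto $v^\perp$ and opposite projections onto $z^\perp$, so $X$ does not distinguish them. Hence $Y_t$ fails phase retrieval on $\Sigma_k$.
\end{proof}

Now let $\approx$ be a relation on $H$ such that $d(x,y)=0$ implies $x\approx y$. We say that $Y$ does {\em phase retrieval up to $\approx$} if $|\Theta_Yx|=|\Theta_Yy|$ implies $x\approx y$. One might hope that asking for less would allow larger perturbations. For the usual relations it does not.

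\begin{thm}\label{T:weak}
Suppose that the pairs $(x,y)\in\cO$ with $x\not\approx y$ are dense in $\cO$. Let $X$ be a frame of $H$ and let $\vp>0$. Then every $Y$ with $\sum\|x_j-y_j\|^2<\vp$ does phase retrieval up to $\approx$ if and only if $X$ does $\vp^{-1/2}$-stable phase retrieval.
\end{thm}

\begin{proof}
Let $\cP=\{(x,y):x\not\approx y\}$. The set $\{(x_o,y_o):(x,y)\in\cP\}$ lies in $\cO$ and contains the dense subset $\cP\cap\cO$. By continuity and \eqref{E:alphaO}, we get $r_2(X,\cP)=\alpha(X)$. Now apply parts (1) and (2) of Theorem \ref{T:general}.
\end{proof}

The hypothesis holds whenever $x\approx y$ implies $\|x\|=\|y\|$, because pairs of unequal norm are dense in $\cO$. This covers recovery up to a separate phase on each summand of an orthogonal decomposition $H=H_1\oplus\dots\oplus H_k$, which is a finite dimensional model for the setting of \cite{ADGY}. It also covers norm retrieval. In that case Theorem \ref{T:weak} is a sharp quantitative form of the result in \cite{HR} that norm retrieval without phase retrieval is destroyed by small perturbations.

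For weak phase retrieval \cite{BCGJT}, $x\approx y$ means that some unimodular $\lambda$ satisfies $\lambda x(i)\overline{y(i)}\geq0$ for all $i$. If $x\perp y$, this forces $x$ and $y$ to have disjoint supports. When $n\geq2$, any pair in $\cO$ can be approximated by a pair of nonzero vectors in $\cO$, and a unitary close to the identity then makes both first coordinates nonzero. So Theorem \ref{T:weak} applies here as well.

\section{Stability comparisons}\label{S:C}

Balan \cite{B} measures stability through the squared magnitudes. For a frame $X=(x_j)_{j=1}^m$ and a set $K\subseteq H$, let $a_0(X,K)\geq0$ be the largest constant such that
\begin{equation}\label{E:Balan}
\sum_{j=1}^m\big||\langle x,x_j\rangle|^2-|\langle y,x_j\rangle|^2\big|^2\geq a_0(X,K)\,q(x,y)^2\qquad\textrm{for all }x,y\in K.
\end{equation}
With $a_0=a_0(X,\C^n)$, he shows in \cite[Theorem 1.1]{B} that phase retrieval persists, with constant at least $a_0/2$, provided that
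\begin{equation}\label{E:Brho}
\max_j\|x_j-y_j\|<\min\Big(\frac1{\sqrt m},\frac{a_0}{2\sqrt2(3B+2)^{3/2}}\Big).
\end{equation}
The case $p=\infty$ of Theorem \ref{T:general} gives the exact radius for this kind of perturbation.

\begin{prop}\label{P:Balan}
Let $X=(x_j)_{j=1}^m$ be a frame with upper frame bound $B$. Let $\rho\geq0$ be the largest number such that every $Y$ with $\max_j\|x_j-y_j\|<\rho$ does phase retrieval on $K$. Then $\rho=r_\infty(X,\cP_K)$ and
$$\Big(\frac{a_0(X,K)}{2B}\Big)^{1/2}\leq\rho\leq a_0(X,K)^{1/4}.$$
\end{prop}

\begin{proof}
The first claim follows from parts (1) and (2) of Theorem \ref{T:general}. For $(x,y)\in\cP_K$, put
$$b_j=\big||\langle x_o,x_j\rangle|-|\langle y_o,x_j\rangle|\big|,\qquad c_j=|\langle x_o,x_j\rangle|+|\langle y_o,x_j\rangle|.$$
By \eqref{E:o2}, $a_0(X,K)$ is the infimum of $\sum_jb_j^2c_j^2$ over $\cP_K$, while $\rho$ is the infimum of $\max_jb_j$. As $b_j\leq c_j$ and $\sum_jc_j^2\leq2B$, we have
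$$\max_jb_j^4\leq\sum_jb_j^2c_j^2\leq2B\max_jb_j^2.$$
Taking infima completes the proof.
\end{proof}

For $K=H$ the exact radius is $\alpha_\infty(X)$. Taking $y=0$ in \eqref{E:Balan} gives $a_0\leq B^2$, so even the lower estimate $(a_0/2B)^{1/2}$ is more than ten times the radius in \eqref{E:Brho}.

On the whole space, the conditions $\alpha(X)>0$ and $a_0(X,H)>0$ are both equivalent to phase retrieval. On subsets the two notions of stability are different. By Proposition \ref{P:Balan}, phase retrieval on $K$ survives all sufficiently small perturbations if and only if $a_0(X,K)>0$. By Theorem \ref{T:sparse}(2), this is strictly stronger than \eqref{E:Cstable} holding on $K$, already for $2$-sparse vectors in dimension $3$.

\end{document}
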